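\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newcommand{\run}{\mathit{run}}
\newcommand{\halt}{\mathit{halt}}
\DeclareMathOperator{\status}{status}

\begin{document}
\title{A Short Proof of the Turing-Completeness of\\ Dynamic Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brulé showed that dynamic Bayesian networks of constant size are Turing-complete once they may contain continuous variables with discrete children, and that exact inference keeps pace with the simulated machine. This paper gives a short, self-contained proof. A stack is kept as a decimal number, read by rounding and updated by one affine formula. Exact inference amounts to evaluating the formulas that define the network, so no theory of inference in hybrid networks is needed. A linear dependence among finitely many vectors gives the complementary fact that discrete networks are not Turing-complete.
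\end{abstract}

\section{Introduction}

A Bayesian network specifies a joint distribution by giving the distribution of each vertex of a directed acyclic graph in terms of its parents. A dynamic Bayesian network repeats one such specification at every time step \cite{dean1989,murphy2002}. Hidden Markov models and the linear Gaussian models behind the Kalman filter are familiar examples.

How much can such a network compute with a fixed number of variables per step? Brulé \cite{brule2016} showed that discrete variables fall short of a Turing machine, while continuous variables with discrete children can simulate one in real time, with exact inference. The simulation adapts the stack encoding of Siegelmann and Sontag \cite{siegelmann1995}, with separate rules for reading the top, testing for emptiness and performing each of four stack actions. Inference is handled by modifying the algorithm of Lerner, Segal and Koller \cite{lerner2001}, which builds on that of Lauritzen \cite{lauritzen1992}, and by appealing to an extension to degenerate Gaussians \cite{raphael2003}.

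The proof below obtains the same theorem, in the same class of networks, without quoting any other result. It keeps the established idea of storing a stack in the digits of a number. It treats an empty stack as a stack of zeros, and every action as the replacement of the top digit by a word. One rule for reading and one for writing then suffice, and evaluating these rules is already an exact inference algorithm.

\section{The Model and Main Results}

A \emph{dynamic Bayesian network} (DBN) consists of slices $Z_1,Z_2,\ldots$, each a copy of one finite list of variables. One Bayesian network gives the distribution of $Z_1$. Another, the same for all $t\ge2$, gives the distribution of $Z_t$ given $Z_{t-1}$. The joint distribution is obtained by drawing each variable after its parents. Every slice contains an input bit $U_t$ and an output $Y_t\in\{\run,\halt_0,\halt_1\}$. The DBN is \emph{discrete} if each variable has finitely many values.

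The simulation uses the same three kinds of variable as \cite{brule2016}.
\begin{itemize}
\item A \emph{table} variable is discrete and has only discrete parents.
\item A \emph{linear} variable equals $\alpha x+\beta$, where $x$ is a continuous parent (if it has one) and its discrete parents select the rational coefficients $\alpha,\beta$. This is a Dirac distribution, that is, a conditional linear Gaussian of variance zero.
\item A \emph{step} variable is a bit $H(\alpha x+\beta)$, where $x$ is a continuous parent and $H$ is $0$ below $1/2$ and $1$ above it. The value $H(1/2)$ will never be used.
\end{itemize}

A \emph{stack} is a sequence $w_0w_1w_2\ldots$ of digits from $\{0,1,2\}$, all but finitely many of them zero. Its \emph{top} is $w_0$, and it is \emph{empty} if all its digits are zero. A \emph{two-stack machine} has finitely many states, including two absorbing states $\halt_0$ and $\halt_1$. It starts in a state $q_0$ with both stacks empty. In state $q$, with next input bit $u$ and tops $s^1,s^2$, it consults a finite table
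\[
  \Delta(q,u,s^1,s^2)=(q',v^1,v^2),
\]
enters state $q'$, and replaces the top of stack $j$ by the word $v^j$ of at most two digits. Put $\status(q)=q$ for the two halting states and $\status(q)=\run$ otherwise.

The automata of \cite{brule2016} are a special case. Store their bits as the digits $1$ and $2$, so that a top of $0$ signals emptiness. To push $b$, to pop or to do nothing, replace the top $s$ by $bs$, by the empty word $\varepsilon$ or by $s$.

As in \cite{brule2016}, a DBN \emph{has halted with answer $a$} at time $t$ on input $u_1u_2\ldots$ if
\[
  P(Y_t=\halt_a\mid U_{1:t}=u_{1:t})>1/2 .
\]
Say that it \emph{follows} a machine if, whenever the machine halts with answer $a$, the DBN has halted with answer $a$ at all sufficiently large times. This permits any delay, provided the answer eventually stands.

\begin{theorem}\leavevmode
\begin{enumerate}
\item[(a)] There is a machine using only one stack that no discrete DBN follows.
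\item[(b)] For every two-stack machine there is a DBN with nine table, linear and step variables per slice such that, given $U_{1:t}=u_{1:t}$, the output $Y_t$ equals the machine's status after $t$ steps with probability $1$. In particular, a Turing machine can be simulated at one slice per step, after $O(n)$ slices that load an input of length $n$.
\item[(c)] In this DBN, the posterior marginals of all variables given the input can be computed exactly, as the input arrives, with a constant number of arithmetic operations and comparisons per slice.
\end{enumerate}
\end{theorem}

The next three subsections prove the three parts. Parts (b) and (c) are the main result and do not depend on (a).

\subsection{Discrete networks cannot simulate a single stack}

The argument in \cite{brule2016} places the stochastic languages in the class RP. That step needs a restriction on the table entries, since real entries give uncountably many stochastic languages \cite{rabin1963}. The following argument needs no restriction. It is the standard dimension bound for linear threshold functions \cite{cover1965}, and linear dependence has long been used to show that languages are not stochastic \cite{paz1971}.

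\begin{proof}[Proof of (a)]
Take the machine that answers $b_i$ on input $1^i0\,b_0b_1b_2\ldots$. It pushes a digit for each leading $1$ and then pops one for each bit it skips. Suppose a discrete DBN follows it. The slices form a time-homogeneous Markov chain with some finite number $d$ of states. The $d+1$ vectors $f_0,\ldots,f_d\in\mathbb{R}^d$ given by
\[
  f_i(z)=P(U_{1:i+1}=1^i0,\ Z_{i+1}=z)
\]
satisfy a relation $\sum_i c_if_i=0$ with some $c_i>0$. Put $b_i=1$ if $c_i>0$ and $b_i=0$ otherwise. Let $v=b_0\ldots b_d0^N$, with $N$ so large that, for every $i\le d$, the DBN has halted with answer $b_i$ at the end of $1^i0v$.

Starting the chain from $z$, let $g(z)$ be the probability that the next $|v|$ inputs spell $v$ and the last of these slices outputs $\halt_1$, minus half the probability that they spell $v$. If $E_i$ is the event that the input begins with $1^i0v$, then
\[
  f_i\cdot g=P(E_i)\,\bigl(P(Y_{i+1+|v|}=\halt_1\mid E_i)-\tfrac12\bigr).
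\]
This is positive when $c_i>0$ and negative otherwise. Hence $\sum_i c_i\,f_i\cdot g>0$, a contradiction.
\end{proof}

\subsection{A network that stores its stacks as decimal numbers}

\begin{proof}[Proof of (b)]
Read a stack or a finite word $w$ as the decimal number $[w]=w_0.w_1w_2\ldots$, with $[\varepsilon]=0$. For example, the stack $122100\ldots$ is $1.221$. Let $x$ be the number of a stack with top $s$. Then $x-s=0.w_1w_2\ldots$ lies in $[0,1/3)$, so rounding recovers the top:
\begin{equation}\label{read}
  s=H(x)+H(x-1).
\end{equation}
Replacing the top by a word $v$ shifts the remaining digits $|v|-1$ places to the right, so the new stack has the number
\begin{equation}\label{write}
  [v]+10^{\,1-|v|}(x-s).
\end{equation}

Now let the inputs $U_t$ be independent fair bits and define, for $j=1,2$,
\begin{equation}\label{net}
\begin{aligned}
  S^j_t&=H(X^j_{t-1})+H(X^j_{t-1}-1),\\
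  (Q_t,V^1_t,V^2_t)&=\Delta(Q_{t-1},U_t,S^1_t,S^2_t),\\
  X^j_t&=[V^j_t]+10^{\,1-|V^j_t|}\,(X^j_{t-1}-S^j_t),\\
  Y_t&=\status(Q_t).
\end{aligned}
\end{equation}
The first slice is obtained by substituting the constants $Q_0=q_0$ and $X^1_0=X^2_0=0$. Each $S^j_t$ abbreviates a sum of two step variables. The triple $(Q_t,V^1_t,V^2_t)$ is one table variable, as are $U_t$ and $Y_t$, and the two $X^j_t$ are linear variables. Each line uses only the input, the previous slice and the lines above it, so \eqref{net} is a DBN with nine variables per slice.

Suppose that $Q_{t-1},X^1_{t-1},X^2_{t-1}$ are the state and the stack numbers of the machine after it reads $U_{1:t-1}$, as is true for $t=1$. By \eqref{read}, the first line of \eqref{net} reads the tops. The second line then selects the machine's transition, and by \eqref{write} the third carries it out. By induction, $Y_t$ is always the machine's status after $t$ steps.

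It remains to recall why a Turing machine is a two-stack machine \cite{hopcroft1979}. Let its tape symbols be $0$ (blank), $1$ and $2$. Keep the cells to the left of the head on stack 1 and the other cells on stack 2, nearest first. If the tops are $l$ and $r$, then writing $b$ and moving right is the replacement $(v^1,v^2)=(bl,\varepsilon)$, and writing $b$ and moving left is $(\varepsilon,lb)$. An input word $a_1\ldots a_n$ is presented as $1a_1\ldots1a_n000\ldots$. In $O(n)$ steps the machine pushes the digits $a_i+1$ onto stack 1 and transfers them to stack 2. It ignores the input from then on.
\end{proof}

\subsection{Exact inference by forward evaluation}

\begin{proof}[Proof of (c)]
By \eqref{net}, every variable in the first $t$ slices is a function of $U_{1:t}$. Given these inputs, or any longer sequence of inputs, its posterior is therefore the point mass at the value that \eqref{net} assigns to it. To obtain the values in slice $t$, keep $Q_{t-1},X^1_{t-1},X^2_{t-1}$ and evaluate \eqref{net} once. This takes four comparisons, a fixed number of table lookups and two affine updates.
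\end{proof}

This procedure is the forward pass of belief propagation, with each message stored as the location of its point mass. It takes constant time per slice on a real RAM. Each step lengthens a stack by at most one digit, so the numbers in slice $t$ have at most $t+1$ decimal digits. If arithmetic is charged by the digit, slice $t$ costs $O(t)$.

\section{Discussion}

Simulating a machine by affine maps on digit expansions goes back to Moore \cite{moore1990}, to Koiran, Cosnard and Garzon \cite{koiran1994}, and to Siegelmann and Sontag \cite{siegelmann1995}. No novelty is claimed for the encoding. Nowak et al.\ \cite{nowak2023} use base ten, Blanc and Bournez \cite{blanc2023} use the digit $0$ as a blank, and Yin and Gao \cite{yin2026} read both the top and emptiness from the leading digit. Replacing the top by a word is the textbook form of a pushdown transition \cite{hopcroft1979}.

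The gain is in how little the network then requires. Equation \eqref{read} takes the place of the separate top and emptiness rules of \cite{brule2016}, and \eqref{write} takes the place of its four update rules. The largest saving is in inference. Brulé observes that the constructed distribution is concentrated on a single outcome, but computes its marginals with algorithms designed for mixtures of Gaussians. That observation alone suffices: \eqref{net} is a system of structural equations \cite{pearl2000}, and such a system is solved by substitution. The general algorithms remain relevant to the noisy variants mentioned in \cite{brule2016}, which are not part of the theorem.

The same proof covers larger machines. A Turing machine with $k$ tapes uses $2k$ stacks. For digits $0,\ldots,m$, use base $4m$ in place of $10$. The digits after the top then contribute less than $m/(4m-1)\le1/3$, and the top is $\sum_{i=0}^{m-1}H(x-i)$. So every multitape Turing machine is also simulated at one slice per step.

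Gladyshev, Alechina and Logan \cite{gladyshev2026} prove that temporal causal models are Turing-complete when they have countably many variables of finite range. Read as a causal model, \eqref{net} shows the other side of this trade: finitely many variables per step are enough if two of them are real-valued.

\begin{thebibliography}{99}

\bibitem{dean1989} T. Dean and K. Kanazawa, ``A model for reasoning about persistence and causation,'' \emph{Computational Intelligence}, vol.~5, pp.~142--150, 1989.

\bibitem{murphy2002} K. Murphy, \emph{Dynamic Bayesian Networks: Representation, Inference and Learning}. PhD thesis, University of California, Berkeley, 2002.

\bibitem{brule2016} J. Brulé, ``The computational power of dynamic Bayesian networks,'' arXiv:1603.06125, 2016.

\bibitem{siegelmann1995} H. T. Siegelmann and E. D. Sontag, ``On the computational power of neural nets,'' \emph{Journal of Computer and System Sciences}, vol.~50, pp.~132--150, 1995.

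\bibitem{lerner2001} U. Lerner, E. Segal, and D. Koller, ``Exact inference in networks with discrete children of continuous parents,'' in \emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}, pp.~319--328, 2001.

\bibitem{lauritzen1992} S. L. Lauritzen, ``Propagation of probabilities, means, and variances in mixed graphical association models,'' \emph{Journal of the American Statistical Association}, vol.~87, pp.~1098--1108, 1992.

\bibitem{raphael2003} C. Raphael, ``Bayesian networks with degenerate Gaussian distributions,'' \emph{Methodology and Computing in Applied Probability}, vol.~5, pp.~235--263, 2003.

\bibitem{rabin1963} M. O. Rabin, ``Probabilistic automata,'' \emph{Information and Control}, vol.~6, pp.~230--245, 1963.

\bibitem{cover1965} T. M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Transactions on Electronic Computers}, vol.~EC-14, pp.~326--334, 1965.

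\bibitem{paz1971} A. Paz, \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{hopcroft1979} J. E. Hopcroft and J. D. Ullman, \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, 1979.

\bibitem{moore1990} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Physical Review Letters}, vol.~64, pp.~2354--2357, 1990.

\bibitem{koiran1994} P. Koiran, M. Cosnard, and M. Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoretical Computer Science}, vol.~132, pp.~113--128, 1994.

\bibitem{nowak2023} F. Nowak, A. Svete, L. Du, and R. Cotterell, ``On the representational capacity of recurrent neural language models,'' arXiv:2310.12942, 2023.

\bibitem{blanc2023} M. Blanc and O. Bournez, ``Simulation of Turing machines with analytic discrete ODEs: FPTIME and FPSPACE over the reals characterised with discrete ordinary differential equations,'' arXiv:2307.11747, 2023.

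\bibitem{yin2026} P. Yin and X.-S. Gao, ``Turing equivalence and characterizing P with chain of continuous thought softmax transformers,'' arXiv:2612.05083, 2026.

\bibitem{pearl2000} J. Pearl, \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, 2000.

\bibitem{gladyshev2026} M. Gladyshev, N. Alechina, and B. Logan, ``Temporal causal models as a model of computation,'' arXiv:2605.06292, 2026.

\end{thebibliography}

\end{document}
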